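# Random Matrix Theory of Early-Stopped Neural Networks: A Transient BBP Transition with Trained Hidden Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linear model trained by gradient flow, a teacher can create an outlier in the weight spectrum that the bulk later reabsorbs. Simulations suggest that multilayer networks do the same. We prove this for Gaussian data, a rank-one teacher and any fixed number of gradient steps, when inputs, outputs, widths and samples grow proportionally and all layers are trained. Reabsorption is exact: the top singular value converges to the bulk edge, and its teacher overlap converges to zero.

For wide, weakly nonlinear two-layer networks with a small step size, the transition occurs in both layers. This holds for small labels under any two-block anisotropy, with an explicit threshold curve. It also holds for labels of any size under weak anisotropy, where the weights can move far from initialization. For wide tanh networks of any depth, with small labels, a zero initial readout and many samples, it occurs in the readout even for isotropic inputs. All the small parameters stay fixed as the dimension grows.

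## 1 Introduction

Trained weight matrices often display a bulk and a few isolated singular values [3]. Coeurdoux, Ferré and Bouchaud [1] showed that such an outlier can be temporary. In their linear model, fast input directions first reveal the teacher through a Baik–Ben Arous–Péché (BBP) transition [2]. Slow directions then fit the label noise, and the bulk overtakes the outlier. They saw the same sequence in both layers of a simulated tanh network, and suggested that it extends to wide networks in general.

Two obstacles separate this observation from a theorem. First, with proportionally many outputs, each gradient step has extensive rank and depends nonlinearly on all the randomness of the problem. Second, reabsorption is fragile. An isolated eigenvalue survives any small perturbation, but an arbitrarily small perturbation can pull a new one out of the edge. Being close to a linear model therefore does not show that the outlier disappears.

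**Contributions.** Our main results are the two transient transitions described in the abstract.

- (a) In wide, weakly nonlinear two-layer networks with a small step size, both layers gain and then lose the teacher, provided that the labels are small or the anisotropy is weak (Theorem 3).
- (b) In wide tanh networks of any depth, with small labels and a zero initial readout, the nonlinearity alone produces the transition in the readout. The range of signal strengths concerned grows at least as the power 3/4 of the sample ratio (Theorem 4).

The proofs combine two tools. One reduces the trained weights, outliers included, to polynomials in Gaussian matrices (Proposition 2). The other identifies a norm in which the absence of an outlier is stable (Proposition 5).

**Related works.** Lauditi, Pehlevan and Bordelon [4] use dynamical mean-field theory to follow outliers in infinitely wide nonlinear networks and in linear networks with finitely many outputs. For extensively many outputs they treat one step of a linear network. Park et al. [5] report a transient transition as a function of the step size. Rigorous results on spikes in nonlinear networks cover random weights and low-rank early updates [6, 7, 9]. Replacing a nonlinearity by a linear term plus noise goes back to work on random features [8]; see also [10]. The conservation law that we use for two layers is classical, and the exact solutions built on it assume whitened inputs [11, 12].

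We borrow interpolation with Stein kernels from [13], the centering of derivatives from orthogonal message passing [14], and the detection of outliers by smooth test functions from [15].

## 2 Model and Setup

### 2.1 Gradient descent on a multilayer network

The network has $N$ inputs, $N$ outputs and $L$ layers, and is trained on $M$ samples. With $F_0=X$,

$$H_\ell=W_\ell F_{\ell-1},\qquad F_\ell=N^{-1/2}\sigma(\sqrt N H_\ell)\quad(\ell<L),\qquad \widehat Y=H_L .$$

The activation $\sigma$ acts entrywise. It is odd and smooth, with polynomially bounded derivatives. The entries of $\sqrt N H_\ell$ are of order one, so the nonlinearity survives as $N\to\infty$. Gradient descent on $\frac12\|\widehat Y-Y\|_F^2$ reads

$$\Delta_L=\widehat Y-Y,\qquad \Delta_\ell=\sigma'(\sqrt N H_\ell)\circ(W_{\ell+1}^\top\Delta_{\ell+1}),\qquad W_\ell\leftarrow W_\ell-\eta\,\Delta_\ell F_{\ell-1}^\top .$$

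### 2.2 Random matrix assumptions

We let $M/N\to\gamma>1$, and each hidden width divided by $N$ has a positive limit. A *letter* is a matrix with i.i.d. $\mathcal N(0,1/N)$ entries. The data are

$$X=\gamma^{-1/2}\Lambda G_X,\qquad Y=\kappa\bar Y,\qquad \bar Y=\theta\,uv^\top X+Z,$$

where $G_X$ and $Z$ are letters and $\kappa>0$ is the label scale. The initial weights are multiples of further letters, and all letters are independent.

The diagonal matrix $\Lambda$ equals $1$ on a fraction $\alpha\in(0,1)$ of *fast* coordinates, and $\lambda_-\in(0,1]$ on the *slow* ones. The unit vectors $u,v$ are deterministic, and may coincide. The squared norm of the fast part of $v$ tends to $\alpha$.

We study singular values. The *overlap* is $(x\cdot v)^2$ for the top right singular vector $x$ of $W_1$, and $(x\cdot u)^2$ for the top left singular vector $x$ of $W_L$. With limits taken in probability as $N\to\infty$, the teacher is

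- **visible** if the top singular value has a limit strictly above the edge of the limiting bulk, and the overlap stays bounded away from zero;
- **hidden** if the top singular value converges to that edge, and the overlap converges to zero.

### 2.3 The linear benchmark

Let $\rho$ be the limiting spectral law of $\Sigma=XX^\top$, and let $\mu_->0$ be its lower edge. One-layer gradient flow from zero gives $\bar YX^\top\Sigma^{-1}(1-e^{-t\Sigma})$. Put

$$d_t(\mu)=(1-e^{-t\mu})^2/\mu,\qquad d_0(\mu)=\mu,\qquad d_\infty(\mu)=1/\mu .$$

The BBP threshold of this model, which is rederived in Appendix B, is

$$\theta_c(t)^{-2}=\int\mu\,b_t\,d\rho,\qquad b_t=\frac{g\,d_t}{1-g\,d_t},\qquad\text{where } g<\frac1{\max d_t}\text{ solves }\int b_t^2\,d\rho=1. \tag{1}$$

**Proposition 1.** *The function $\theta_c$ is well defined and continuous on $[0,\infty]$. It satisfies $\theta_c(t)<\theta_c(\infty)$ for $2/\mu_-\le t<\infty$. If $1-\lambda_-+1/\gamma$ is small enough, then also $\theta_c(0)<\theta_c(\infty)$.*

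The proof is in Appendix C.

## 3 Bulk and outliers via a Gaussian reduction

### 3.1 The limiting operators

We call the index sets *types*: fast inputs, slow inputs, outputs, samples, and each hidden layer. Let $r_{\mathfrak a}$ be the limit of the size of type $\mathfrak a$ divided by $N$. Letters involving the inputs are split into their fast and slow blocks.

We use the Fock model of free probability [22]. For each letter with rows of type $\mathfrak a$ and columns of type $\mathfrak b$, draw an arrow $e:\mathfrak b\to\mathfrak a$ and its reverse $\bar e$. Take the Hilbert space whose orthonormal basis consists of all finite paths, including one empty path $\Omega_{\mathfrak a}$ for each type. Let $\ell_e$ append $e$ to a path, giving zero when this is impossible. We represent

$$\text{the letter by }\sqrt{r_{\mathfrak a}}\,\ell_e+\sqrt{r_{\mathfrak b}}\,\ell_{\bar e}^*,\qquad u\text{ by }\Omega_{\rm out},\qquad v\text{ by }\sqrt\alpha\,\Omega_{\rm fast}+\sqrt{1-\alpha}\,\Omega_{\rm slow}.$$

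Let $x$ be a polynomial in the letters, the block projections, the teacher matrices $uv^\top,uu^\top,vv^\top$, and their transposes. It defines a *planted* operator $x^{\rm pl}$. Deleting the monomials that contain a teacher matrix gives the *null* operator $x^0$. The limit of $N^{-1}\operatorname{tr}$ is the trace $\tau(x^0)=\sum_{\mathfrak a}r_{\mathfrak a}\langle\Omega_{\mathfrak a},x^0\Omega_{\mathfrak a}\rangle$.

### 3.2 Replacing the nonlinear steps

List the nonlinear steps of training in order as

$$\Phi_p=N^{-1/2}\varphi_p\big(\sqrt N H_j:j\in J_p\big).$$

Here $\varphi_p$ is $\sigma(h)$ or $\sigma'(h)h'$, and the index $j$ now enumerates the arguments of these steps. We replace each $\Phi_p$ by a linear expression plus a new Gaussian matrix $\Xi_p$.

Suppose this has been done for $q<p$, so that the arguments are polynomials. Let $\ell$ be the layer of step $p$. Below, $j$ and $q$ run over the arguments and the earlier steps of that layer.

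1. Let $a_{jq}$ be the sum of $\tau(A^0)\tau(B^0)/(r_\ell\gamma)$ over all occurrences $A\,\Xi_qB$ of $\Xi_q$ in $H_j$. Put $\Gamma_j=H_j-\sum_qa_{jq}\Xi_q$.
2. Let $\zeta$ be a centered Gaussian vector with covariance $\tau(\Gamma_j^0\Gamma_{j'}^{0*})/(r_\ell\gamma)$.
3. Put $\hat\varphi_p(\zeta)=\varphi_p\big(\zeta_j+\sum_qa_{jq}\psi_q(\zeta):j\in J_p\big)$, then $c_{pj}=\mathbb E\,\partial_j\hat\varphi_p(\zeta)$ and $\psi_p=\hat\varphi_p-\sum_jc_{pj}\zeta_j$.
4. Replace $\Phi_p$ by $\sum_jc_{pj}\Gamma_j+\Xi_p$. Within a layer, the $\Xi$'s are linear combinations of new letters, with entrywise covariance $N^{-1}\mathbb E\,\psi_q\psi_{q'}$.

In step 4 we use the symmetric square root of the covariance matrix. All coefficients then depend continuously on the step sizes, on the label scale, and on $\beta$ when $\sigma(x)=\tanh(\beta x)/\beta$.

**Proposition 2 (Gaussian reduction).** *Fix the depth, the number of steps and the step sizes, which may differ between layers. Let $\mathsf H$ be a symmetric polynomial in the trained weights and the teacher matrices, and let $h$ be its replacement. Then, in probability, the empirical spectral law of $\mathsf H$ converges to the law of $h^0$. Moreover, the spectrum of $\mathsf H$ converges in Hausdorff distance to that of $h^{\rm pl}$.*

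The proof is in Appendix A. No parameter needs to be small here. Since $h^{\rm pl}-h^0$ has finite rank, the outliers are the zeros of a finite determinant.

## 4 Transient BBP transition

### 4.1 Both layers of a two-layer network

Take $L=2$, hidden width $n$, initial weights of variance $1/n$, and $\sigma(x)=\tanh(\beta x)/\beta$. The teacher is hidden at initialization.

We say that a property holds *in the wide, weakly nonlinear range* if there are $r_0,\eta_0>0$ such that, whenever $\lim n/N\ge r_0$ and $\eta\le\eta_0$, it holds for all small enough $\beta\ge0$. These bounds may depend on the parameters fixed before them, but not on $N$.

**Theorem 3.**

*(a) Small labels, any anisotropy. Let $I\subset(0,\infty)$ be compact, with $\theta\ne\theta_c(2t)$ for $t\in I$. For every small enough $\kappa$, the following holds in the wide, weakly nonlinear range. At each step $k$ with $k\eta\in I$, the teacher is visible in both layers if $\theta>\theta_c(2k\eta)$, and hidden in both layers if $\theta<\theta_c(2k\eta)$.*

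*(b) Labels of any size, weak anisotropy. Fix any $\kappa>0$. Let $1-\lambda_-+1/\gamma$ be small enough, depending on $\kappa$ and $\alpha$, and let $\theta_c(0)<\theta<\theta_c(\infty)$. There are $0<t_1<t_2$ such that, for every $T>t_2$, the following holds in the wide, weakly nonlinear range. The teacher is visible in both layers when $k\eta\in[t_1/2,t_1]$, and hidden in both layers when $k\eta\in[t_2,T]$.*

The proof is in Appendix C. By Proposition 1, part (a) gives a transient outlier for a nonempty interval of $\theta$ at every $\lambda_-\in(0,1]$ and $\gamma>1$. No minimal anisotropy is required. The common threshold curve is a form of the synchrony seen in [1].

Part (b) covers dynamics far from their linearization at initialization. For large $\kappa$, the squared norms of both layers grow from order one to order $\kappa$.

### 4.2 Any depth, with isotropic inputs

Now take $\sigma=\tanh$, $\lambda_-=1$, and all hidden widths equal to $n=4M$. The initial variances are $\gamma/N$ for $W_1$ and $1/n$ for the other hidden layers, and $W_L$ starts at zero. The preactivations then have variances that depend only on the layer, so the nonlinearity is not weak.

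**Theorem 4.** *For every $L\ge2$ there are $c,C>0$ with the following property. Let $\gamma\ge C$, $\eta\le c\gamma^{-2}$ and $C\le\theta\le c\gamma^{3/4}$. There is $k_2$ such that, for every $K\ge k_2$ and every small enough $\kappa$, the teacher is visible in $W_L$ after the first step and hidden in $W_L$ at steps $k_2,\dots,K$.*

The proof is in Appendix D. For isotropic inputs, the linear threshold (1) tends to $1$ uniformly in $t$ as $\gamma\to\infty$, so the linear transient range collapses. The growing range in Theorem 4 comes from the nonlinearity, which supplies slow directions of its own.

### 4.3 Why reabsorption is stable

For a polynomial $x$, define

$$\|x\|_*=\|x^0\|+\|\partial x\|_\pi+\nu(x^{\rm pl}-x^0).$$

The two new terms are as follows.

- $\partial x$ records $A\otimes B$ for each occurrence $AZB$ in $x^0$, and separately for each occurrence $AZ^\top B$. The norm $\|\cdot\|_\pi$ is the projective tensor norm.
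- $\nu(\delta)$ is the infimum of $\sum_i\|A_i\|\|B_i\|$ over the representations $\delta=\sum_i|A_i\Omega_i\rangle\langle B_i\Omega_i'|$. Here $A_i,B_i$ are null polynomials, and $\Omega_i,\Omega'_i$ are empty paths of input or output type.

By the Leibniz rule, $\|\cdot\|_*$ is submultiplicative. It also dominates $\|x^{\rm pl}\|$. Let $\mathcal B$ be the Banach algebra obtained by completion.

Consider a linear model $w=\bar YC$, where $C\in\mathcal B$ is nonzero and involves neither $Z$ nor the teacher. Put $D=CC^*$, $\xi=X^*v$ and $b_g=gD(1-gD)^{-1}$, and define

$$g_*=\sup\{g<1/\|D\|:\tau(b_g^2)\le1\},\qquad \theta_*^{-2}=\lim_{g\uparrow g_*}\langle\xi,b_g\xi\rangle .$$

Call $w$ *regular* if $g_*<1/\|D\|$.

**Proposition 5 (Stability of the threshold).** *Suppose either that $\theta>\theta_*$, or that $\theta<\theta_*$ and $w$ is regular. There is $\varepsilon>0$ such that the following holds for $\mathsf H$ and $h$ as in Proposition 2, whatever other letters $h$ contains. If $\|h-ww^*\|_*\le\varepsilon$, the teacher $u$ is visible in the top eigenpair of $\mathsf H$ in the first case, and hidden in the second.*

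*If $C=X^*\Sigma^{-1}f(\Sigma)$ with $f$ continuous and positive, the same holds with $w^*w$ and $v$ in place of $ww^*$ and $u$.*

The proof is in Appendix B. Its key point is that closeness of derivatives keeps the trace of the resolvent bounded up to the perturbed edge, although that edge is not known explicitly.

## 5 Conclusion and Extensions

The transient BBP transition occurs in nonlinear networks with all layers trained. It can affect a hidden layer, it persists far from the linearized regime, and it does not require anisotropic inputs.

Proposition 2 determines the outliers for all parameter values, but we have proved transience only in the ranges of Theorems 3 and 4. In particular, we do not cover the experiment of [1] itself, which has width $N$, GOE initialization and symmetrized weights. Other open cases are large labels combined with strong anisotropy, hidden layers under a strong nonlinearity, and unbounded training times at fixed parameters.

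## Appendix A. Proof of Proposition 2

### A.1 Conventions and symmetry

Write the entries of the original letters $G$ as $\mathbf z/\sqrt N$, with $\mathbf z$ standard Gaussian. "With high probability" (w.h.p.) means with probability $1-O(N^{-a})$ for every $a$. We write $x\lesssim y$ for $|x|\le(\log N)^Cy$, understood w.h.p. for random quantities. Lipschitz constants refer to $\mathbf z$ and to the Frobenius norm.

All quantities below are bounded by polynomials in $N$ and $|\mathbf z|$, so exceptional events do not affect expectations. We repeatedly use Gaussian concentration, and the fact that projection onto a convex set is 1-Lipschitz.

Signed permutations of the samples, and of each hidden layer, preserve the law of $\mathbf z$. Since $\sigma$ is odd, every matrix that we construct is equivariant under them. Call a matrix of shape (hidden layer) × (samples) a *field*. Schur's lemma gives:

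**(S)** An equivariant random linear map $\mathcal N$ from the fields of a layer to themselves has mean $\langle\mathcal N\rangle\,\mathrm{Id}$, where $\langle\mathcal N\rangle$ is its expected normalized trace. If it maps them to the fields of another layer, or to the shape of an original letter, its mean is zero.

A matrix is *tame* if it agrees w.h.p. with a function of $\mathbf z$ that has operator norm $\lesssim1$ everywhere and Lipschitz constant $\lesssim N^{-1/2}$. Letters are tame. So are sums and products of tame matrices, and bounded Lipschitz functions of symmetric tame matrices.

Nonlinear steps also preserve tameness. The entries of a tame equivariant field have symmetric laws, so they are $\lesssim N^{-1/2}$. Clipping them at that level shows that $\Phi_p$ agrees w.h.p. with a function of Lipschitz constant $\lesssim N^{-1/2}$. Each $x^\top\Phi_py$ has a symmetric law, so a net over unit vectors gives $\|\Phi_p\|\lesssim1$. We then project onto an operator-norm ball.

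Let $A$ be tame and equivariant, with rows of hidden or sample type. Its row norms have a common law and fluctuate by $\lesssim N^{-1/2}$. Hence

$$\max_i\|e_i^\top A\|\lesssim N^{-1/2}(1+\|A\|_F). \tag{2}$$

### A.2 An exact decomposition

Run the recursion of Section 3.2 on the true matrices at finite $N$. Take $a_{jq}=\langle\partial H_j/\partial\Xi_q\rangle$, with the formal partial derivative of the polynomial $H_j$. Take $\zeta_j=\sqrt N(\Gamma_j)_{11}$, and *define*

$$\Xi_p=\Phi_p-\sum_jc_{pj}\Gamma_j=N^{-1/2}\psi_p(\sqrt N\,\Gamma).$$

The network then satisfies the replaced equations exactly, but with non-Gaussian $\Xi_p$. We argue by induction on $p$. Section A.5 shows that the coefficients of step $p$ converge, using only earlier steps, so we may assume that they are bounded.

A *multiplier* multiplies a field entrywise by an even smooth function of $\sqrt N\,\Gamma$ with polynomially bounded derivatives. Its matrix agrees w.h.p. with one whose entries and Lipschitz constant are $\lesssim1$. A *product map* is a finite sum of maps $V\mapsto AVB$ and $V\mapsto AV^\top B$, with $A,B$ tame and equivariant. Either kind of map is *centered* if its mean is zero.

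Let $J$ denote the derivative with respect to $G$. By the choice of $c_{pj}$, the multipliers $\partial_j\psi_p$ are centered. By the choice of $a_{jq}$ and by (S), so are the product maps $\partial\Gamma_j/\partial\Xi_q$. The chain rule therefore gives finite sums

$$J_{\Xi_p}^*=\sum P_0D_1P_1\cdots P_{m-1}D_m,\qquad J_{\Gamma_j}^*=P_0'+\sum P_0D_1P_1\cdots D_mP_m. \tag{3}$$

The $D_i$ are centered multipliers. The $P_i$ and $P_0'$ are product maps, and $P_i$ is centered for $i\ge1$.

### A.3 The derivative on flat rank-one matrices

Call a field $\Theta=xy^\top$ *flat* if $\|x\|_\infty,\|y\|_\infty\le N^{-1/2}$. Fix an $N^{-2}$-net of the flat fields, of size $e^{O(N\log N)}$.

A map $\mathcal N$ is *diffuse* if, for each $\Theta$ in the net, there is a function $V_\Theta(\mathbf z)$ satisfying everywhere

$$\operatorname{Lip}V_\Theta\lesssim N^{-1},\qquad\max_{i,j}|(V_\Theta)_{ij}|\lesssim N^{-1},\qquad\|V_\Theta\|\lesssim N^{-1/2},$$

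and such that $\max_\Theta\|\mathcal N\Theta-V_\Theta\|_F\lesssim N^{-1/2}$.

**Lemma A.1.** *Let $\mathcal N=D_1P_1\cdots P_{m-1}D_m$ have centered factors, and let $P$ be a product map into one of the shapes in (S). Then $\mathcal N$ and $P\mathcal N$ are diffuse. Moreover $\langle P\mathcal N\rangle\lesssim N^{-1/2}$ whenever it is defined.*

*Proof.* We first observe that the entry and operator-norm bounds on $V_\Theta$ follow from the other two conditions, provided that $\|\mathbb E\,\mathcal N\Theta\|_F\lesssim N^{-1/2}$.

Indeed, we may then center $V_\Theta$. By concentration and a net over unit vectors, it lies w.h.p. in the convex set defined by those two bounds. Its distance to this set has median zero and Lipschitz constant $\lesssim N^{-1}$. The distance is therefore $\lesssim N^{-1/2}$ outside an event of probability $e^{-N\log^2N}$. Take a union bound over $\Theta$, and replace $V_\Theta$ by its projection onto the set.

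A single centered multiplier is diffuse by this observation. Next, let $\mathcal N$ be diffuse. The bound on $\|V_\Theta\|$ shows that $PV_\Theta$ has Lipschitz constant $\lesssim N^{-1}$, once the factors of $P$ are replaced by their tame versions. Testing (S) on a flat $\Theta$ with constant entries $1/N$ gives

$$\langle P\mathcal N\rangle\lesssim\mathbb E\|P\mathcal N\Theta\|\lesssim N^{-1/2}.$$

Hence $P\mathcal N$ is diffuse.

We now use induction on $m$. The word $P_1D_2\cdots D_m$ is diffuse. The entry bound shows that multiplying its approximant by $D_1$ keeps the Lipschitz constant $\lesssim N^{-1}$. By (S), it remains to bound $\langle\mathcal N\rangle$ when $\mathcal N$ returns to its starting layer.

Write $D_mD_1=D^\circ+d$, with $D^\circ$ centered and $d\lesssim1$ a scalar. Cyclicity of the trace gives

$$\langle\mathcal N\rangle=\langle P_1D_2\cdots P_{m-1}D^\circ\rangle+d\,\langle P_1D_2\cdots D_{m-1}P_{m-1}\rangle .$$

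The first term is $\lesssim N^{-1/2}$ by induction. The second vanishes for $m=2$. For $m\ge3$ it is, up to a ratio of dimensions, $d\langle(P_{m-1}P_1)D_2\cdots D_{m-1}\rangle$, and induction applies again. ∎

Let $\mathbf z_\omega=\omega\mathbf z+\sqrt{1-\omega^2}\,\mathbf z'$, with $\mathbf z'$ an independent copy of $\mathbf z$. By (3) and Lemma A.1, each $J^*_{\Xi_p}$ is diffuse. The inner product of two approximants has Lipschitz constant $\lesssim N^{-1}$, so it concentrates uniformly over the net. By (S), there are therefore scalars $K_{pq}(\omega)$ such that

$$\sup_{\Theta,\Theta'\text{ flat}}\Big|\big\langle J_{\Xi_p}(\mathbf z)^*\Theta,\,J_{\Xi_q}(\mathbf z_\omega)^*\Theta'\big\rangle-K_{pq}(\omega)\langle\Theta,\Theta'\rangle\Big|\lesssim N^{-1/2}. \tag{4}$$

The constants are uniform in $\omega\in[0,1]$, and $K_{pq}=0$ between different layers.

The same estimate holds if one or both of the $\Xi$'s are replaced by original letters, tested against arbitrary rank-one matrices of norm at most one. Between two letters it is an identity. In the mixed case it holds with $K=0$, because $\|J_{\Xi_p}^*\Theta\|\lesssim N^{-1/2}$.

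### A.4 Interpolation

For smooth $\phi,\phi'$ with $\mathbb E\phi=0$, the Gaussian covariance identity reads

$$\mathbb E[\phi\,\phi']=\int_0^1\mathbb E\langle\nabla\phi(\mathbf z_\omega),\nabla\phi'(\mathbf z)\rangle\,d\omega .$$

In particular, $\int K_{pq}\,d\omega$ is $N$ times the entrywise covariance of $\Xi_p$ and $\Xi_q$.

Let $\mathbf X=(G,\Xi)$. Let $\mathbf X^{\rm g}$ be an independent Gaussian family, with $G^{\rm g}$ independent of $\Xi^{\rm g}$ and each having the covariance of its counterpart. For $\mathbf X_s=\sqrt s\,\mathbf X+\sqrt{1-s}\,\mathbf X^{\rm g}$, the identity gives

$$\frac d{ds}\mathbb E\,\mathcal F(\mathbf X_s)=\frac1{2N}\int_0^1\mathbb E\big\langle\nabla^2\mathcal F(\mathbf X_s),\,J_{\mathbf X}(\mathbf z)J_{\mathbf X}(\mathbf z_\omega)^*-K(\omega)\big\rangle\,d\omega. \tag{5}$$

Write $\mathsf H_s=\mathsf H(\mathbf X_s)$. Let $f$ be smooth with $f''$ compactly supported. Let $\chi:\mathbb R\to[0,1]$ be Lipschitz and equal to $1$ on the support of $f'$.

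**Lemma A.2.** *Uniformly in $s$,*

$$\frac d{ds}\mathbb E\operatorname{tr}f(\mathsf H_s)\lesssim N^{-1/2}\big(1+\mathbb E\operatorname{tr}\chi^2(\mathsf H_s)\big).$$

*Proof.* The Hessian of $\operatorname{tr}f(\mathsf H)$ involves $f'=\chi f'\chi$ and the divided difference

$$k(x,y)=\int_0^1f''(ax+(1-a)y)\,da .$$

By Fourier inversion, $k$ is a mixture, of finite total mass, of products $e^{iax}e^{ia'y}$. It vanishes unless $x$ or $y$ lies in the support of $f'$. Hence it is unchanged when multiplied by $\chi^2(x)+(1-\chi^2(x))\chi^2(y)$.

The Hessian in directions $V,V'$ is therefore a mixture of terms

$$\operatorname{tr}\big(A_1UA_2\,V\,A_3U'A_4\,V'\big),$$

with $V$ or $V'$ possibly transposed. Here $U,U'$ are real contractions, and the $A_i$ are tame and equivariant. Moreover $\|A_1\|_F,\|A_2\|_F\lesssim\|\chi(\mathsf H_s)\|_F$.

Write $A_1UA_2=\mathbb E_{\mathbf g}(A_1U\mathbf g)(A_2^\top\mathbf g)^\top$ with an auxiliary Gaussian vector $\mathbf g$, and similarly for $A_3U'A_4$. Each term becomes an average of products $\langle\Theta,V\rangle\langle\Theta',V'\rangle$ with $\Theta,\Theta'$ of rank one.

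The vector built from $A_i$ has norm $\lesssim1+\|A_i\|_F$. On a hidden or sample type, (2) bounds its entries by $N^{-1/2}$ times the same quantity. After rescaling, (4) applies. It is uniform in $\Theta,\Theta'$, so their dependence on $\mathbf z$ does not matter. The contribution to (5) is

$$\lesssim N^{-3/2}\,\mathbb E\prod_{i=1}^4(1+\|A_i\|_F)\lesssim N^{-1/2}\big(1+\mathbb E\operatorname{tr}\chi^2(\mathsf H_s)\big).\qquad∎$$

The proposition holds for the Gaussian model $\mathsf H_0$. Indeed, normalized traces and norms of polynomials in real Gaussian matrices and coordinate projections converge to those of the free model [16, 17]. By orthogonal invariance and concentration, their matrix elements between teacher vectors converge too. Outside the bulk, the eigenvalues are the zeros of a finite determinant built from such elements of the null resolvent. Hurwitz's theorem gives their convergence, as in [18].

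With $\chi\equiv1$, Lemma A.2 shows that expected traces change by $\lesssim N^{1/2}$ along the interpolation. Together with concentration, this gives the bulk law. The choice $f(x)=x$ also gives the convergence of the expected normalized trace of every polynomial.

For the outliers, let $f$ vanish near the bulk and be constant near $\pm\infty$. Choose smooth $\chi_1,\chi_2$, compactly supported away from the bulk, with $\chi_1=1$ on $\operatorname{supp}f'$ and $\chi_2=1$ on $\operatorname{supp}\chi_1$.

The norms $\|\chi_i(\mathsf H_s)\|_F$ and $\|f(\mathsf H_s)\|_F$ fluctuate by $\lesssim N^{-1/2}$. Since $\mathsf H_0$ has boundedly many outliers, $\mathbb E\operatorname{tr}\chi_i^2(\mathsf H_0)\lesssim1$. Three successive applications of Lemma A.2 give

$$\mathbb E\operatorname{tr}\chi_2^2(\mathsf H_s)\lesssim N^{1/2},\qquad\mathbb E\operatorname{tr}\chi_1^2(\mathsf H_s)\lesssim1,\qquad\mathbb E\operatorname{tr}f^2(\mathsf H_1)-\mathbb E\operatorname{tr}f^2(\mathsf H_0)\lesssim N^{-1/2}.$$

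Thus $\|f(\mathsf H_1)\|_F-\|f(\mathsf H_0)\|_F\to0$ in probability, and the two matrices have the same limiting outliers.

### A.5 Convergence of the coefficients

At step $p$, the matrices $H_j$ and $\Gamma_j$ involve only $\Xi_q$ with $q<p$. By A.4 and the concentration of traces, $a_{jq}$ and the covariance of $\zeta$ converge to their values in Section 3.2. Occurrences of $\Xi_q^\top$ contribute $\lesssim1/N$ to $a_{jq}$. It remains to show that $\zeta$ is asymptotically Gaussian.

Apply the words of $J_{\Gamma_j}^*$ in (3) to the matrix unit $E_{11}$, from right to left. We claim that each partial result agrees w.h.p. with a function of Frobenius norm $\lesssim1$ and Lipschitz constant $\lesssim N^{-1/2}$.

Product maps preserve this property. A multiplier preserves it if its input has entries $\lesssim N^{-1/2}$, which we may then clip. That input is $PE_{11}$ with $P$ centered, or $P\mathcal NP'E_{11}$ with $\mathcal N$ as in Lemma A.1. Its mean has entries $\lesssim N^{-1/2}$, by (S), cyclicity and the lemma. Concentration gives the required entry bound, and the claim follows.

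Hence $\langle J_{\Gamma_j}(\mathbf z)^*E_{11},J_{\Gamma_{j'}}(\mathbf z_\omega)^*E_{11}\rangle$ fluctuates by $\lesssim N^{-1/2}$. Apply the interpolation (5) to $\zeta$ and a Gaussian vector $\zeta^{\rm g}$ with the same covariance. This gives

$$\mathbb E\phi(\zeta)-\mathbb E\phi(\zeta^{\rm g})\lesssim N^{-1/2}$$

for every smooth $\phi$ with polynomially bounded derivatives. So $c_{pj}$ and $\mathbb E\psi_p\psi_q$ have the stated limits, which completes the induction. ∎

## Appendix B. Proof of Proposition 5

### B.1 An approximate Dyson equation

Let $h\in\mathcal B$ be self-adjoint, with $\|h-ww^*\|_*\le\varepsilon$. Let $E$ be the top of the spectrum of $h^0$. For $z>E$, put $R=(z-h^0)^{-1}$ on the output type, and $g=\tau(R)$. Positivity of $R$ gives $|\tau(RA)|\le g\|A\|$.

For a null polynomial $\Psi$, Gaussian integration by parts gives

$$\tau(Z^*\Psi)=\sum_{\Psi=AZB}\tau(A)\tau(B).$$

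By a Neumann series and continuity, this applies to $\Psi=RZ\phi$ whenever $\phi$ does not involve $Z$. Write $\mathcal Y(\phi)=\tau(Z^*RZ\phi)$. The derivative of $h$ in $Z$ is within $\varepsilon$ of $1\otimes DZ^*$, so

$$\mathcal Y(\phi)=g\,\tau(\phi)+g\,\mathcal Y(\phi D)+O(\varepsilon g^2\|\phi\|).$$

Fix $g_1<1/\|D\|$. As long as $g\le g_1$, replacing $\phi$ by $\phi(1-gD)^{-1}$ gives

$$\mathcal Y(\phi)=g\,\tau\big(\phi(1-gD)^{-1}\big)+O(\varepsilon g^2\|\phi\|). \tag{6}$$

Since $zg-1=\mathcal Y(D)+O(\varepsilon g)$, it follows that

$$z=\mathcal Z(g)+O(\varepsilon),\qquad\mathcal Z(g)=g^{-1}+\tau\big(D(1-gD)^{-1}\big). \tag{7}$$

These errors do not depend on $z-E$, nor on the other letters. Note that $g^2\mathcal Z'(g)=\tau(b_g^2)-1$.

### B.2 The teacher perturbation

Put $\hat\xi=ZD\xi$. The planted and null versions of $ww^*$ differ by

$$\delta=\theta\big(|u\rangle\langle\hat\xi|+|\hat\xi\rangle\langle u|\big)+\theta^2\langle\xi,D\xi\rangle\,|u\rangle\langle u| .$$

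We have $\langle u,Ru\rangle=g$. Also $\langle u,R\hat\xi\rangle=0$, since null operators preserve the starting type of a path. On the input types $\langle v,Av\rangle=\tau(A)$ for null $A$, so $\langle\hat\xi,R\hat\xi\rangle=\mathcal Y(DX^*XD)$. By (6),

$$S:=\theta^2g\big(\langle\xi,D\xi\rangle+\langle\hat\xi,R\hat\xi\rangle\big)=\theta^2\langle\xi,b_g\xi\rangle+O(\varepsilon).$$

A $2\times2$ computation shows that $R^{1/2}\delta R^{1/2}$ has eigenvalue $1$ exactly when $S=1$. When $S<1$, its largest eigenvalue is at most $\sqrt S$.

### B.3 Below the threshold

Choose $g_1\in(g_*,1/\|D\|)$ with $\theta^2\langle\xi,b_{g_1}\xi\rangle<1$. We claim that, for small $\varepsilon$, we have $g(z)<g_1$ for all $z>E$.

The function $g$ is continuous and decreases to zero. If $g(z_1)=g_1$, then $g(z_*)=g_*$ for some $z_*>z_1$. But $\mathcal Z(g_1)>\mathcal Z(g_*)$, so (7) forces $z_1>z_*$, a contradiction.

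The remainder $\delta'=h^{\rm pl}-h^0-\delta$ satisfies $\nu(\delta')\le\varepsilon$. Traciality gives

$$\|R^{1/2}A\Omega_{\mathfrak a}\|^2=\tau(A^*RA)/r_{\mathfrak a}\le g_1\|A\|^2/r_{\mathfrak a}$$

for a null polynomial $A$ from type $\mathfrak a$ to the outputs. Therefore $\|R^{1/2}\delta'R^{1/2}\|=O(\varepsilon)$. For small $\varepsilon$ we obtain $R^{1/2}(\delta+\delta')R^{1/2}<1$ for every $z>E$. This means that $h^{\rm pl}\le E$.

For the input side, write $h=w^*w+e$ with $\|e\|_*\le\varepsilon$. The top $E$ of the spectrum of $h^0$ is bounded away from zero. Put

$$h'=w(1-e/E)^{-1}w^*,$$

which is within $O(\varepsilon)$ of $ww^*$. For both the null and the planted operators,

$$h\le E\iff\|w(E-e)^{-1/2}\|\le1\iff h'\le E .$$

The previous argument, applied to $h'$, again gives $h^{\rm pl}\le E$.

By Proposition 2, $\lambda_{\max}(\mathsf H)\to E$. After decreasing $\varepsilon$, the same conclusion holds for $\mathsf H+\varepsilon uu^\top$, which has the same null operator. If $x$ is a top unit eigenvector of $\mathsf H$, then

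$$\varepsilon(x\cdot u)^2\le\lambda_{\max}(\mathsf H+\varepsilon uu^\top)-\lambda_{\max}(\mathsf H)\to0 .$$

The argument for $v$ is identical.

### B.4 Above the threshold

This case is the usual spiked-model computation [21]. Take first $h=ww^*$. As $z$ ranges over $(E,\infty)$, the function $g$ ranges over $(0,g_*)$ [19]. So $S=1$ at some $z>E$, which is an eigenvalue of $h^{\rm pl}$. It is simple and is the only spectral point above $E$, because $\delta$ has one positive eigenvalue.

Its eigenvector satisfies $x=R\delta x$, which forces $\langle u,x\rangle\ne0$. If $C=X^*\Sigma^{-1}f(\Sigma)$, then (6) also gives

$$\langle v,w^*x\rangle=\theta\langle u,x\rangle\int\frac{f(\mu)}{1-gf(\mu)^2/\mu}\,d\rho(\mu)\ne0 .$$

The gap above the bulk, the simplicity and the nonzero overlaps all persist when $h$ is close to $ww^*$ or $w^*w$. Subtracting $uu^\top$ then strictly lowers the top of the limiting spectrum. For a top unit eigenvector $x$ of $\mathsf H$,

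$$(x\cdot u)^2\ge\lambda_{\max}(\mathsf H)-\lambda_{\max}(\mathsf H-uu^\top).$$

By Proposition 2, the right side has a positive limit. The argument for $v$ is identical. ∎

## Appendix C. Two-layer networks

### C.1 Proof of Proposition 1

The density of $\rho$ vanishes on its support only at square-root edges and cubic-root cusps [19, 20]. So the $\epsilon$-neighborhood of any point of the support has mass at least $c\epsilon^{3/2}$. Since $d_t$ is Lipschitz, $\int b_t^2\,d\rho\to\infty$ as $g\uparrow1/\max d_t$. Thus (1) has a unique solution, and the corresponding linear model is regular with $\theta_*=\theta_c(t)$. Continuity follows because $d_t/\max d_t$ depends continuously on $t\in[0,\infty]$ in the uniform norm.

For $t\mu_-\ge2$, both $d_t$ and $d_\infty$ decrease on the support, while $d_t/d_\infty$ strictly increases. Since $\int b_t^2\,d\rho=\int b_\infty^2\,d\rho$, the difference $b_t-b_\infty$ changes sign once, from negative to positive, at some $\mu_0$. The function $q=\mu/(b_t+b_\infty)$ strictly increases, so

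$$\int\mu(b_t-b_\infty)\,d\rho=\int\big(q-q(\mu_0)\big)(b_t^2-b_\infty^2)\,d\rho>0 .$$

Finally, suppose that $\rho$ is supported in $[1-\epsilon,1+\epsilon]$. Let $\bar\mu$ be its mean, and put $x=\mu/\bar\mu-1$ and $V=\int x^2\,d\rho>0$. For $d=\mu^{\pm1}$, the function $b$ has slope $\pm2+O(\epsilon)$ in $x$. Hence

$$\operatorname{Var}b=(4+O(\epsilon))V,\qquad\operatorname{Cov}(x,b)=(\pm2+O(\epsilon))V .$$

Since $\int b\,d\rho=\sqrt{1-\operatorname{Var}b}$, we obtain

$$\theta_c^{-2}/\bar\mu=1+\big(-2\pm2+O(\epsilon)\big)V .$$

The plus sign corresponds to $t=0$ and the minus sign to $t=\infty$. ∎

### C.2 Reduction to a differential equation

At $\beta=0$, induction gives $\psi_p\equiv0$, so the replaced network is the linear network. At fixed width ratio and number of steps, the replaced weights are polynomials of bounded degree whose coefficients are continuous in $\beta$. They therefore converge in $\mathcal B$ as $\beta\to0$.

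For the linear network, put

$$A=W_2W_1,\qquad S_1=W_1^*W_1,\qquad S_2=W_2W_2^*,\qquad A_\star=YX^*\Sigma^{-1},\qquad Q=(A_\star-A)\Sigma,$$

$$P=\begin{pmatrix}S_1&A^*\\A&S_2\end{pmatrix},\qquad\mathcal Q=\begin{pmatrix}0&Q^*\\Q&0\end{pmatrix}.$$

One gradient step maps $P$ to $(1+\eta\mathcal Q)P(1+\eta\mathcal Q)$. Initially $\|P-1\|_*=O(\sqrt{N/n})$, because $P$ is a Wishart matrix involving neither $Z$ nor the teacher. By Grönwall's inequality, as $\eta\to0$ and $\lim n/N\to\infty$, the iterates approach in $\|\cdot\|_*$ the solution of

$$\dot P=\mathcal QP+P\mathcal Q,\qquad P(0)=1 .$$

The convergence is uniform on compact intervals of existence.

Let $\mathcal J=\operatorname{diag}(1,-1)$. Since $\mathcal J$ anticommutes with $\mathcal Q$, the identity $P\mathcal JP=\mathcal J$ is preserved. Thus

$$S_1^2-1=A^*A,\qquad S_2^2-1=AA^*,\qquad\dot A=QS_1+S_2Q. \tag{8}$$

We apply Proposition 5 to positive multiples of $(W_1^\top W_1)^2-1$ and $(W_2W_2^\top)^2-1$. These are increasing functions of the Gram matrices, so they have the same top eigenvectors and corresponding edges. By (8), it suffices to show that a multiple of $A(t)$ is close enough in $\mathcal B$ to a suitable linear model. The width ratio, the step size and then $\beta$ are chosen afterwards.

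### C.3 Proof of Theorem 3(a)

The equation for $(A/\kappa,S_1,S_2)$ depends continuously on $\kappa^2$. At $\kappa=0$ its solution has $S_1=S_2=1$. Hence, as $\kappa\to0$, the solution exists up to time $\max I$, and

$$A(t)/\kappa\to\bar YX^*\Sigma^{-1}(1-e^{-2t\Sigma})$$

in $\mathcal B$, uniformly on $I$. This model is regular, with $\theta_*=\theta_c(2t)$. By compactness of $I$, one value of $\varepsilon$ in Proposition 5 serves for all $t\in I$. ∎

### C.4 Proof of Theorem 3(b)

As $t\to0$, $A(t)/(2\kappa t)\to\bar YX^*$ in $\mathcal B$. This model has threshold $\theta_c(0)<\theta$, which gives $t_1$. The model $A_\star/\kappa$ is regular, with threshold $\theta_c(\infty)>\theta$. It therefore remains to prove that the solution is global and that $A(t)\to A_\star$ in $\mathcal B$.

**Functional calculus.** Let $x\in\mathcal B$ be self-adjoint, and put $\delta=x^{\rm pl}-x^0$. Let $z$ lie outside a compact real interval containing the spectra of $x^0$ and $x^{\rm pl}$. If $R=(z-x)^{-1}$ exists in $\mathcal B$, then

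$$\partial R=R^0(\partial x)R^0,\qquad R^{\rm pl}-R^0=R^0\delta R^0+R^0\delta R^{\rm pl}\delta R^0 .$$

Moreover $\nu(\delta R^{\rm pl}\delta)\le\nu(\delta)^2\|R^{\rm pl}\|$. So $\|R\|_*$ is bounded in terms of $\|x\|_*$ and the distance from $z$ to the interval. By connectedness, $R$ exists for every such $z$. Functions holomorphic near the interval thus act on $x$, with bounds depending only on $\|x\|_*$.

By (8) and continuity, $S_1=\sqrt{1+A^*A}$ and $S_2=\sqrt{1+AA^*}$. So (8) is a closed equation for $A$, with a vector field that is Lipschitz on bounded sets. Also $\|A_\star\|_*\le C\kappa$, uniformly for small $1-\lambda_-+1/\gamma$. The constants below therefore depend only on $\kappa$.

**The isotropic equation.** Keep $A_\star$ fixed, and replace $\Sigma$ by $1$ in $Q$. The solution is then $A(t)=A_\star\phi_t(A_\star^*A_\star)$, where $a=s\,\phi_t(s^2)$ solves

$$\dot a=2\sqrt{1+a^2}\,(s-a),\qquad a(0)=0 .$$

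For real $s$, the solution tends to the exponentially stable point $a=s$. By compactness, this convergence is uniform on a complex neighborhood of $[-C\kappa,C\kappa]$. The functional calculus then gives $A(t)\to A_\star$ in $\mathcal B$.

**Perturbation.** If $\|\Sigma-1\|$ is small enough, the true solution therefore enters any prescribed neighborhood of $A_\star$. There, $\mathcal E=A-A_\star$ satisfies

$$\dot{\mathcal E}=-\mathcal ES_1(A_\star)-S_2(A_\star)\mathcal E+O\big((\|\Sigma-1\|+\|\mathcal E\|_*)\|\mathcal E\|_*\big).$$

Both $S_i(A_\star)$ have spectrum in $[1,\infty)$, so $\|e^{-tS_i(A_\star)}\|_*\le C'e^{-t/2}$. Duhamel's formula shows that $\mathcal E\to0$ exponentially. Finally, $\|\Sigma-1\|\to0$ as $1-\lambda_-+1/\gamma\to0$. This gives $t_2$. ∎

## Appendix D. Proof of Theorem 4

In this appendix, constants depend only on $L$.

**Reduction.** In the variables $\bar W=W_L/\kappa$ and $\bar Y$, the readout has step size $\eta$ and the hidden layers have step size $\eta\kappa^2$. The replaced weights are continuous at $\kappa=0$. There, the features keep their initial value $F$, and $\bar W_k$ is a linear model with

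$$\bar W_k\bar W_k^*=\bar YD_k\bar Y^*,\qquad D_k=\big(1-(1-\eta\mathcal K)^k\big)^2\mathcal K^{-1},\qquad\mathcal K=F^*F .$$

By Proposition 5, it suffices to show that $\theta_*\le C$ for $D_1$, and that $D_k$ is regular with $\theta_*\ge c\gamma^{3/4}$ for all large $k$.

**The features.** At initialization, Section 3.2 replaces each $F_\ell$ by a positive multiple of $H_\ell$ plus a positive multiple of a new letter. Both multiples depend only on $\ell$. Hence

$$F=BX+\mathcal E,\qquad c\gamma^2\le B^*B\le C\gamma^2,\qquad\|\mathcal E\|\le C\sqrt\gamma,$$

where $B$ is a multiple of $W_{L-1}\cdots W_1$. For the bounds on $B$, note that each factor acts on an independent $N$-dimensional subspace as a tall Gaussian matrix.

The last new letter has size $4M\times M$ and is independent of the rest of $F$. Projecting away from the range of that rest leaves a Gaussian matrix with at least $3M$ rows. Therefore $\mathcal K\ge c\gamma$. We also have:

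- $\|\mathcal K\|\le C\gamma^2$ and $\tau(\mathcal K^2)\le C\gamma^4$;
- $\mathcal K\le C\gamma$ as a quadratic form on $\ker X$, a subspace of trace $\gamma-1$.

**The first step.** Here $D_1=\eta^2\mathcal K$, and the threshold is unchanged if we replace it by $\mathcal K$. For $g=c\gamma^{-2}$ with $c$ small, we have $g\|\mathcal K\|\le\frac12$ and $\tau(b_g^2)\le1$, so $g\le g_*$. For large $\gamma$,

$$\langle\xi,\mathcal K\xi\rangle=\|B\Sigma v+\mathcal EX^*v\|^2\ge c\gamma^2 .$$

Thus $\theta_*^{-2}\ge g\langle\xi,\mathcal K\xi\rangle\ge c$.

**Late steps.** Since $\eta\|\mathcal K\|\le1$, there is $k_2$ such that $\frac14\mathcal K^{-1}\le D_k\le\mathcal K^{-1}$ for $k\ge k_2$. Then $\|D_k\|\le C/\gamma$. By the min-max principle, $D_k\ge c/\gamma$ on a spectral subspace of trace at least $\gamma-1$. Hence $\tau(b_g^2)\ge cg^2/\gamma$, and $g_*\le C\sqrt\gamma$. For large $\gamma$ the model is therefore regular, and $b_{g_*}\le C\sqrt\gamma\,\mathcal K^{-1}$.

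Put $y=B(B^*B)^{-1}v$. Then $\|y\|\le C/\gamma$ and $\xi=F^*y-\mathcal E^*y$, so

$$\|\mathcal K^{-1/2}\xi\|\le\|y\|+C\gamma^{-1/2}\|\mathcal E\|\,\|y\|\le C/\gamma .$$

It follows that $\theta_*^{-2}\le C\gamma^{-3/2}$. We conclude by applying Proposition 5 at the finitely many steps $1,k_2,\dots,K$, with $\kappa$ small enough. ∎
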